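# One Binary Search per Facet: Learning Convex Polytopes with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Kwek showed that a rational convex polytope can be learned exactly from one interior point and membership queries, in polynomial time whenever vertices can be enumerated efficiently. We give a short, deterministic proof. A single binary search along a slightly tilted ray produces one number, and the coefficients of a facet can be read from this number like digits. A polytope in $\mathbf R^d$ with $k$ facets, $v$ vertices and integer coefficients bounded by $m$ is learned with $v+O(kd\log(dm))$ queries of bit complexity $O(d\log(dm))$. Both bounds improve on the original ones. We also prove the accompanying equivalence between learning and vertex enumeration.

## 1 Introduction

### 1.1 The Main Result

The target is a bounded convex polytope $P\subset\mathbf R^d$ with $k$ facets and $v$ vertices. A membership query (MQ) asks whether a rational point belongs to $P$. Its *bit complexity* is the largest bit length of a numerator or denominator of its coordinates. The learner is given an interior point which, as in [GK00], we take to be the origin. Each facet is given by an inequality $c\cdot x\le b$ in integers, with $|c_j|\le m$ and $1\le b\le m$. The learner knows $d$ and the integer $m\ge 2$, but not $k$ or $v$. Put
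$$M=(dm)^d,\qquad L=\log M=d\log(dm).$$

The main theorem of Goldberg and Kwek [GK00, Theorem 9] says that, given efficient vertex enumeration, $P$ can be identified with $O(\mathcal B(kd+v))$ queries of bit complexity $\mathcal B$, in time $O(\mathcal B(kd+v)+k\,\mathcal{LP}(k,d))$. Here $\mathcal{LP}(k,d)$ is the cost of solving a linear program or linear system with $O(k)$ constraints in $d$ variables. Their expression for $\mathcal B$ has order at least $d^4\beta^3$, where $\beta$ measures the size of the coefficients.

We prove this theorem with $L$ in place of $\mathcal B$, and with only $v+O(kL)$ queries (Theorem 3). The only outside facts used are Cramer's rule, polynomial-time linear programming and textbook properties of polytopes [Sch86]. Time is counted in arithmetic operations, including the floor function, on rationals of polynomial length.

### 1.2 Previous Work on Finding Facets

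#### 1.2.1 Finding a Facet by Interpolation

Goldberg and Kwek keep a set of known facets and look for a new one whenever their hypothesis is unbounded or has a vertex outside $P$. We retain this outer loop. Most of their proof concerns finding the new facet. They locate a boundary point, bound its distance from the other hyperplanes, and move it at random to avoid lower-dimensional faces. They then find $d$ nearby boundary points by further searches, test that these share a facet, and interpolate. The bit complexity grows at each stage.

Algorithms for learning Stackelberg games also combine random points with interpolation [LCM09, BBC+24]. Reconstruction from exact real-valued probes is studied in [DEY90, GKW95].

#### 1.2.2 Finding a Separating Hyperplane Using Membership Queries

For general convex bodies, approximate separation reduces to membership by the ellipsoid method [GLS88]. Lee, Sidford and Vempala [LSV18] give a simpler, randomized reduction, which takes a finite difference in each coordinate and needs a smoothing estimate. It returns an approximate hyperplane. Our Lemma 2 returns an exact facet from one search, and its only estimate is a geometric series.

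#### 1.2.3 Recovering a Vector from a Number

The ingredients are classical. The perturbation $(\varepsilon,\varepsilon^2,\dots)$ is Charnes's remedy for degeneracy [Cha52], and packing coefficients into one number is Kronecker substitution. The same theme appears in reductions from finding an optimal solution to finding an optimal value [OPS09]. Lemma 1 is the usual rounding by continued fractions [Sch86, Chapter 6], which we prove for completeness. Our contribution is to let one perturbation both select a facet and encode it.

### 1.3 The Role of Vertex Enumeration

Enumeration enters the algorithm of [GK00] through one step, line 9 of their Figure 3: find a vertex of the current hypothesis that has not yet been confirmed, or report that there is none. We call this an *enumeration step*. Their proof assumes that it is efficient, and their time bound does not include its cost. We use the same step and the same accounting. Our bounds on queries and precision hold for every polytope.

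The step is applied to hypotheses, so the assumption must cover them. If one assumed an enumerator only for the final targets, the claim of polynomial time would itself be equivalent to the general vertex enumeration problem being easy. We show this in Appendix A, which is not needed for the proof. That problem remains open; see [ABS97, AIS26].

## 2 Two Lemmas Needed for the Main Result

Let $A$ be the set of the $k$ vectors $c/b$, one for each facet $c\cdot x\le b$, and define
$$g(y)=\max_{a\in A}a\cdot y .$$
Since $P$ is bounded, $g(y)>0$ for $y\neq0$. For $t>0$ we have $g(y)\le t$ if and only if $y/t\in P$. So one MQ compares $g(y)$ with $t$.

**Lemma 1** *Suppose a given rational $t$ is within $1/(4m^2)$ of an unknown fraction $p/q$ with $1\le q\le m$. Then $p/q$ can be found in $O(\log m)$ operations.*

**Proof:** Run Euclid's algorithm from $r_{-1}=1$, $r_0=t-\lfloor t\rfloor$, $q_{-1}=0$, $q_0=1$:
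$$n_i=\lfloor r_{i-1}/r_i\rfloor,\qquad r_{i+1}=r_{i-1}-n_ir_i,\qquad q_{i+1}=q_{i-1}+n_iq_i .$$
By induction, $r_i\equiv(-1)^iq_it \pmod 1$ and $q_ir_{i-1}+q_{i-1}r_i=1$. Stop at the first $i$ with $r_i\le 1/(2m)$. This takes $O(\log m)$ steps, because the remainders at least halve every two steps. Then $1\le q_i\le 1/r_{i-1}<2m$. If $p'$ is an integer nearest to $q_it$, then
$$|q_ip-qp'|\le q_i\,|p-qt|+q\,|q_it-p'|<2m\cdot\frac1{4m}+m\cdot\frac1{2m}=1 .$$
The left side is an integer, so $p/q=p'/q_i$. □

**Lemma 2** *Given an integer vector $u$ with all $|u_j|\le M$, we can find some $a\in A$ with $a\cdot u=g(u)$, using $O(L)$ MQs of bit complexity $O(L)$ and $O(dL)$ operations.*

**Proof:** Let $\varepsilon=1/(8m^3)$, so that
$$m(\varepsilon+\varepsilon^2+\cdots)\le \frac1{4m^2}. \tag{1}$$
Put $y=u+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. Bisecting $[0,\,dm(M+1)]$ gives a number $t$ within $\varepsilon^{d+1}$ of $g(y)$. This takes $O(L)$ queries, each of bit complexity $O(L)$ and each formed in $O(d)$ operations.

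Let $a=(a_1,\dots,a_d)\in A$ attain $g(y)$, and write $a_0=a\cdot u$. Then
$$t=a_0+a_1\varepsilon+\dots+a_d\varepsilon^d+\theta\varepsilon^{d+1},\qquad|\theta|\le1 .$$
Each of $a_0,\dots,a_d$ has denominator at most $m$, and $|a_j|\le m$ for $j\ge1$. By (1), the number
$$\Bigl(t-\sum_{i<j}a_i\varepsilon^i\Bigr)\Big/\varepsilon^{j}$$
is within $1/(4m^2)$ of $a_j$. So Lemma 1 gives $a_0,a_1,\dots,a_d$ in turn.

Finally, let $a'\in A$. From $a'\cdot y\le a\cdot y$ and (1) we get $a'\cdot u\le a\cdot u+1/(2m^2)$. Distinct fractions with denominators at most $m$ differ by at least $1/m^2$, so $a'\cdot u\le a\cdot u$. □

## 3 Learning the Polytope

For $H\subseteq A$ let $Q(H)=\{x: a\cdot x\le1\text{ for all }a\in H\}$, which contains $P$. The algorithm is shown in Figure 1. The procedure $facet(z)$ scales $z$ by a positive factor to a vector of coprime integers and applies Lemma 2. It therefore returns some $a\in A$ with $a\cdot z=g(z)$.

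```
LearnByRays
1.  H ← ∅, V ← ∅
2.  while some u ≠ 0 has a·u ≤ 0 for all a ∈ H
3.      add facet(u) to H
4.  while Q(H) has a vertex x ∉ V        {enumeration step}
5.      if x ∈ P then add x to V         {one MQ}
6.      else add facet(x) to H
7.  return H
```

Figure 1: Learning a polytope with one binary search per facet.

**Correctness.** The vector added in line 3 has $a\cdot u=g(u)>0$, and the vector added in line 6 has $a\cdot x=g(x)>1$. Neither was in $H$ before, so $facet$ is called at most $k$ times. Once the first loop ends, $Q(H)$ contains no ray and is bounded. A vertex of $Q(H)$ that lies in $P$ is a vertex of $P$, so line 5 enlarges $V$ at most $v$ times. Hence the algorithm halts. At that point all vertices of $Q(H)$ lie in $P$, and so $Q(H)=P$.

**Size of the directions.** It remains to implement line 2 and to check the bound $M$ required by Lemma 2. Write the inequalities of $H$ as $Cx\le \mathbf b$, in integers of absolute value at most $m$.

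- If $C$ has rank less than $d$, solve $Cu=0$ with one free variable set to $1$ and the others to $0$.
- Otherwise, use linear programming to find a vertex $u$ of $\{u: Cu\le0,\ \mathbf 1^{\mathsf T}Cu=-1\}$. This set is nonempty exactly when the test in line 2 succeeds.

In both cases $u$ satisfies $d-1$ independent equations of the form $c\cdot u=0$ or $u_j=0$. A vertex $x$ in line 4 satisfies $d$ independent equations $c\cdot x=b$. By Cramer's rule, each such $u$ or $x$ has a positive multiple with integer entries of absolute value at most $d!\,m^d\le M$. The scaling costs $O(dL)$ operations by Euclid's algorithm.

In total there are at most $k$ uses of Lemma 2, at most $k+1$ executions of line 2, and at most $v+k$ queries in line 5. This proves the theorem.

**Theorem 3** *LearnByRays identifies $P$ exactly and deterministically with*
$$v+O(kL)$$
*membership queries of bit complexity $O(L)$. It makes at most $v+k+1$ enumeration steps, and otherwise takes time*
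$$O\bigl(dv+kdL+k\,\mathcal{LP}(k,d)\bigr).$$
*In particular, it runs in time polynomial in $d$, $k$, $v$ and $\log m$ whenever the enumeration steps do.* □

In [GK00], $\beta$ denotes both a bound on integer coefficients and the bit length of rational coefficients. In the first case $L=O(d\log(2d\beta))$. In the second, clearing denominators gives $m\le2^{(d+1)\beta}$ and $L=O(d^2\beta)$. Either way $d\le L=O(d^4\beta^3)$, so Theorem 3 implies all three bounds of [GK00, Theorem 9].

We next derive their equivalence theorem [GK00, Theorem 10]. The following lemma shows how the usual notions of efficient enumeration supply line 4. Part (a) is the pivoting argument of [GK00]. Part (c) is a form of the known link between enumeration and verification [ABS97].

**Lemma 4** *An enumeration step takes time polynomial in $d$, $k$, $v$ and $\log m$ in each of these cases.*

*(a) Every vertex of $P$ lies on exactly $d$ facets.*

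*(b) The hypotheses have an enumerator that lists the first $s$ vertices (or all, if there are fewer) in time polynomial in $s$ and the input size.*

*(c) The hypotheses and their faces have an enumerator whose total time is polynomial in the input and output size.*

**Proof:** Note that $|V|\le v$, and that every point of $V$ is a vertex of both $P$ and $Q(H)$.

(a) If $V$ is empty, find a vertex by linear programming. Otherwise each point of $V$ makes exactly $d$ inequalities of $H$ tight, so $d$ pivots give all its neighbours in $Q(H)$. The graph of $Q(H)$ is connected. If there is a vertex outside $V$, there is therefore one among these neighbours.

(b) Take $s=|V|+1$.

(c) Give the enumerator a time limit that suffices for $|V|+1$ vertices, and call a face *large* if it exceeds this limit. If $Q(H)$ is not large, we obtain all its vertices. Otherwise turn inequalities into equations, one at a time, for as long as some choice leaves the face large. This takes $O(k^2)$ runs and ends at a face $F$ with more than $|V|+1$ vertices. As $F$ is not a point, each of its vertices makes some further inequality tight. The last round of runs, none of which timed out, has therefore listed every vertex of $F$. One of them is outside $V$. □

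**Theorem 5** *All polytopes can be learned in time polynomial in $d$, $k$, $v$ and $\log m$ if and only if the vertices of every polytope can be listed from its inequalities in time polynomial in the input and output size.*

**Proof:** An enumerator gives a learner by Theorem 3 and Lemma 4(c).

Conversely, let $P$ be given by inequalities. By linear programming we may pass to its affine hull, delete redundant inequalities and move an interior point to the origin. The polar polytope $\operatorname{conv}A$ then has the origin in its interior and has $k$ vertices. Its facets are $w\cdot z\le1$, one for each vertex $w$ of $P$, and by Cramer's rule they can be written in integers bounded by $M$. Membership in $\operatorname{conv}A$ is a linear program. So we can run the learner on $\operatorname{conv}A$, and it outputs the vertices of $P$. □

## Appendix A: An Enumerator for the Targets Alone

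This appendix justifies the reading of the enumeration assumption in Section 1.3. The idea is that tiny facets can reveal the vertices to an enumerator while staying hidden from a learner.

**Proposition 6** *Suppose that every class of polytopes whose vertices can be listed from their facets in polynomial time can be learned in time polynomial in $d$, $k$, $v$ and $\log m$. Then the vertices of every polytope can be listed in time polynomial in the input and output size.*

The converse holds by Theorem 5.

**Proof:** Let $\mathcal C$ be the class of polytopes in which every vertex has the following form: for some facets $F$ and $F'$, it is the intersection of $F$ with all the facets that meet both $F$ and $F'$. The vertices of such a polytope can be listed by linear programming, trying all pairs $F,F'$. By assumption, $\mathcal C$ has an efficient learner.

Let $P$ be any polytope with $d\ge2$, normalized as in the proof of Theorem 5. The coordinates of each vertex have numerators and a common denominator bounded by $M$. For a vertex $w$, let $s_w(x)$ be the sum of $b-c\cdot x$ over the facets through $w$. Then $s_w(w)=0$, and $s_w\ge1/M$ at every other vertex.

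Put $\delta=1/(8M^4)$, and suppose $x\in P$ has $s_w(x)\le\delta$. Written as a convex combination of vertices, $x$ has weight at most $\delta M$ on vertices other than $w$. Hence
$$\|x-w\|_\infty\le2\delta M^2=\frac1{4M^2},$$
and Lemma 1, with $M$ in place of $m$, recovers $w$ from $x$. In particular, the caps $\{x\in P:s_w(x)\le\delta\}$ are pairwise disjoint.

Cut off these caps to obtain
$$P'=\{x\in P: s_w(x)\ge\delta\text{ for all vertices }w\}.$$
This polytope has the origin in its interior, and its coefficients are bounded by $8kmM^4$. It has $k$ old facets and $v$ pairwise disjoint new facets $F_w$. Its vertices, at most $v^2$ in number, are the points where some $F_w$ meets an edge $ww'$ of $P$. The facets meeting both $F_w$ and $F_{w'}$ are exactly the old facets through $w$ and $w'$, and these intersect along that edge. So $P'\in\mathcal C$.

We can answer an MQ for $P'$ without knowing the vertices of $P$. Round each coordinate of the query $x$ by the procedure of Lemma 1, which halts on any input. Answer no if $x\notin P$, or if the rounded point is a vertex $w$ of $P$ with $s_w(x)<\delta$. Otherwise answer yes.

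We can therefore learn $P'$, list its vertices, and round them to obtain all the vertices of $P$. The total time is polynomial in $d$, $k$, $v$ and $\log m$. □
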